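# The Price of Content-Centric Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dredze, Blitzer, Crammer and Pereira transferred an email reply predictor between users by means of *user-centric* features, which relate a message to its recipient. How many *content-centric* features, which see only the message, would it take to replace $k$ of them? We allow arbitrary real features and a separate linear classifier for each user. We measure error under the worst-case message distribution, and assume that each message field has sufficiently many possible values. When the user-centric features are comparisons, the answer for every Boolean rule is exactly the number of leaves in its smallest decision tree, and there is an exact formula at every error level. When they test membership in lists of length $\ell$ and the rule is their disjunction, the answer is exactly $2(\ell+1)^k-1$. Allowing error $\epsilon<1/2$ lowers this to $(\ell+1)^{k(1-2\epsilon)/(1-\epsilon)}$, up to a factor $O(k\ell)$. These results follow from a structure theorem: on a suitable subgrid of messages, all linear classifiers over $d$ given features act, apart from ties, as decision trees with $d$ leaves and a common shape.

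## 1. Relational Features

A new assistant can be told in one sentence to flag any letter from someone who outranks the addressee. The instruction works in every office because it mentions the addressee. A central mail room has a harder job if it must stamp a few numbers on each letter without knowing who will read it. The same numbers must let every possible reader work out whether the letter matters.

Dredze et al. met this contrast in reply prediction. About 160 user-centric features, such as "from supervisor" and "address book contact", outperformed more than 11,000 content-centric ones. They did so even when training and test data came from the same user. That experiment concerns one particular content-centric design, so a cleverer one might have closed the gap.

We ask how small the best content-centric design can be. We find that, once there are enough possible senders, dates and so on, no design escapes being a decision tree on some part of the message space. Counting features then reduces to counting leaves, which gives exact answers.

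The quantity we study is known as sign-rank (Paturi & Simon, 1986), or as approximate sign-rank when errors are allowed (Chornomaz et al., 2025). Hatami et al. (2022) bound the sign-rank of any function of $k$ equality tests by $2^{O(k)}$. Chattopadhyay and Mande (2018) prove a lower bound $2^{k^{\Omega(1)}}$ for a decision list of equalities. Göös et al. (2025) bound the sign-rank of $k$-Hamming distance by $2^{O(k)}$. Bindua et al. (2026) prove lower bounds on approximate sign-rank, and Bun and Juvekar (2026) show that it can be exponentially smaller than sign-rank. We know of no earlier result that determines either quantity for every Boolean function of comparisons.

Section 2 sets up the problem and Section 3 proves the structure theorem. Sections 4 and 5 apply it to comparison and membership features. Section 6 treats all linear rules over equality features and returns to transfer learning.

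## 2. Problem Setup

A message has $k$ fields, each holding one of $N$ values, which we call *names*. The instance space is $\mathcal X=[N]^k$. Each user $a$ has a reply rule $f_a:\mathcal X\to\{-1,+1\}$, where $+1$ means "reply".

We borrow the two users of Dredze et al. Jarvis and Merrick both care whether the sender is senior to them and whether the sender is in their address book, but their ranks and address books differ. This suggests two kinds of user-centric feature.

- **Comparison features.** A user is any $a\in[N]^k$, and $z_i=\mathbf 1[x_i>a_i]$.
- **Membership features.** A user is any tuple of lists $S_1,\dots,S_k\subseteq[N]$ of size $\ell\ge1$, and $z_i=\mathbf 1[x_i\in S_i]$.

In both cases all users share a rule $F:\{0,1\}^k\to\{-1,+1\}$, and $f_a(x)=F(z)$.

A *content-centric representation* is any map $\mathcal R:\mathcal X\to\mathbb R^d$. A weight vector $w$ errs for user $a$ on $x$ if $f_a(x)\langle w,\mathcal R(x)\rangle\le0$. A bias term counts as a feature.

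**Definition 1** *For $0\le\epsilon<1/2$, let $d_\epsilon$ be the least $d$ for which some $\mathcal R:\mathcal X\to\mathbb R^d$ has the following property: for every user and every distribution on $\mathcal X$, some $w$ errs with probability at most $\epsilon$.*

Thus $d_0$ is the sign-rank of the matrix $(f_a(x))$, and $d_\epsilon$ is its $\epsilon$-approximate sign-rank.

## 3. Theoretical Analysis

A *subgrid of side $n$* is a set $A_1\times\dots\times A_k\subseteq\mathcal X$ with every $|A_i|=n$.

**Definition 2** *A* skeleton *is an ordered full binary tree whose internal nodes are marked with fields. A* tree *on the skeleton adds a real threshold to each internal node and a label $\pm1$ to each leaf. At a node with field $i$ and threshold $\tau$, a message goes left if $x_i\le\tau$ and right if $x_i\ge\tau$. At a tie it goes both ways.*

**Theorem 1**

*(a) For all $k,d,n$ there is $N_0$ such that the following holds for $N\ge N_0$. For every $\mathcal R:[N]^k\to\mathbb R^d$ there are a subgrid $A$ of side $n$ and a skeleton $T$ with $d$ leaves with this property: for every $w$ there is a tree on $T$ in which each $x\in A$ with $\langle w,\mathcal R(x)\rangle\neq0$ reaches a leaf labeled $\operatorname{sign}\langle w,\mathcal R(x)\rangle$.*

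*(b) For every $N$ and every skeleton $T$ with $d$ leaves there is $\mathcal R_T:[N]^k\to\mathbb R^d$ such that every tree on $T$ with non-integer thresholds computes $\operatorname{sign}\langle w,\mathcal R_T(x)\rangle$ for some $w$.*

In part (a) the representation alone fixes the subgrid, the shape of the tree and the field tested at each node. Training can only move thresholds and relabel leaves. Part (b) shows that every skeleton occurs, so one feature is worth exactly one leaf.

For $k=1$, part (a) is essentially Pór's (2018) universality theorem for vector sequences. The basis in Step 1 below and the ranking in Step 2 have counterparts in his paper. Fishburn and Graham (1993) showed that a large array of distinct *numbers* has a lexicographically ordered subarray. Step 2 proves the part of this that we need, using the ultrafilter argument for Arrow's theorem (Kirman & Sondermann, 1972). Part (b) uses a standard domination trick, as in Hatami et al. (2022).

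### 3.1. From Features to Trees

Two tuples of messages have the same *order type* if, in each field, corresponding pairs compare in the same way ($<$, $=$ or $>$). We use the following fact.

> For all $k,m,c,n$ there is $N$ such that every $c$-coloring of the $m$-tuples of $[N]^k$ has a subgrid of side $n$ on which the color depends only on the order type.

This is the product Ramsey theorem (Graham et al., 1990), applied once for each order type. The number of colorings below, their arities and their numbers of colors depend only on $d$. We may therefore take each subgrid to be as large as needed.

Write $x\prec y$ if $x_i<y_i$ for all $i$, and call a $\prec$-increasing tuple a *chain*. All chains of a given length have the same order type.

**Proof of Theorem 1(a).** Choose one weight vector for each of the finitely many sign patterns that $\mathcal R$ realizes. A small perturbation of $\mathcal R$ preserves all their nonzero signs. So we may assume that any $d$ distinct messages have linearly independent feature vectors. Write $\det(x^1,\dots,x^d)$ for the determinant of these vectors.

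Pass to a subgrid on which this determinant has the same sign for all chains. Negating a feature if necessary, we make the sign positive. This settles $d=1$, so let $d\ge2$.

*Step 1: a basis with growing ratios.* Fix $j\in[d-1]$. For a chain
$$(p^1,\dots,p^{j-1},\,u,x,y,v,\,q^{j+1},\dots,q^{d-1})$$
define
$$[x,y]=\det(p^1,\dots,p^{j-1},x,y,q^{j+1},\dots,q^{d-1}),\qquad 
\chi(u,x,y,v)=\frac{[u,y][x,v]}{[u,x][y,v]}.$$
Pass to a subgrid on which, for each $j$, the inequality $\chi\ge2$ holds for all such chains or for none.

We claim that it holds for all. Take a chain with five points $z_1\prec\dots\prec z_5$ between the $p$'s and the $q$'s, and put $t_s=[z_1,z_s]/[z_s,z_5]$ for $s\le4$. The three-term Plücker identity gives
$$t_{s'}-t_s=\frac{[z_1,z_5][z_s,z_{s'}]}{[z_s,z_5][z_{s'},z_5]}>0\qquad(s<s'\le4).$$
Therefore
$$\chi(z_2,z_3,z_4,z_5)=\frac{t_4-t_2}{t_3-t_2},\qquad
\chi(z_1,z_2,z_3,z_4)=\frac{(t_3-t_1)(t_4-t_2)}{(t_2-t_1)(t_4-t_3)}>\frac{t_4-t_2}{t_4-t_3}.$$
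The reciprocals of these two values sum to less than 1. One value thus exceeds 2, which proves the claim.

Now form a chain $p^1\prec\dots\prec p^{d-1}$ from the lowest $d-1$ names of each field, and a chain $q^1\prec\dots\prec q^{d-1}$ from the highest. On the grid of remaining names define
$$g_j(x)=\det(p^1,\dots,p^{j-1},x,q^j,\dots,q^{d-1})>0,\qquad j=1,\dots,d.$$
Each $g_j$ is a linear functional of $\mathcal R(x)$. Evaluating these functionals at $p^1,\dots,p^{d-1}$ and one remaining point gives a triangular matrix with positive diagonal. Hence they form a basis, and every score $\langle w,\mathcal R(x)\rangle$ can be written as $\sum_jc_jg_j(x)$.

Put $\rho_j=\log_2(g_{j+1}/g_j)$. Since $g_{j+1}(x)=[p^j,x]$ and $g_j(x)=[x,q^j]$,
$$\rho_j(y)-\rho_j(x)=\log_2\chi(p^j,x,y,q^j)\ge1\qquad\text{whenever }x\prec y.\tag{1}$$

*Step 2: each ratio follows one field.* Color a pair $(x,y)$ by the signs of the $d-1$ increments $\rho_j(y)-\rho_j(x)$ and by their relative order, breaking ties by index. Pass to a subgrid on which the color depends only on the order type. The pairs $x\prec y$ then define one ranking of $[d-1]$, such that
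$$\rho_j(y)-\rho_j(x)\ge\rho_l(y)-\rho_l(x)\qquad\text{if }x\prec y\text{ and }j\text{ outranks }l.\tag{2}$$

For $S\subseteq[k]$, call $(x,y)$ an *$S$-move* if $y_i>x_i$ for $i\in S$ and $y_i<x_i$ for $i\notin S$. Fix $j$, and let $U$ be the family of sets $S$ whose moves strictly increase $\rho_j$. By (1), $[k]\in U$.

No $S$-move leaves $\rho_j$ unchanged. Otherwise all $S$-moves would do so. We could then choose $x\prec y$ and $z$ such that $(x,z)$ and $(y,z)$ are both $S$-moves, contradicting (1). Reversing a move now shows that $U$ contains exactly one of $S$ and its complement.

Suppose $S,S'\in U$ and $S\cap S'\subseteq W\subseteq S\cup S'$. With three names per field we can follow an $S$-move by an $S'$-move so that the net result is a $W$-move. Thus $W\in U$. It follows that $U$ is closed under intersections and, taking $S'=[k]$, under supersets.

So $U$ is an ultrafilter on a finite set, and consists of the sets that contain one particular field $i_j$. That is,
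$$\rho_j(y)>\rho_j(x)\qquad\text{if }x,y\text{ differ in every field and }y_{i_j}>x_{i_j}.\tag{3}$$

*Step 3: separating the scales.* Let $h=6d+1$ and $M=(n+1)h$. Rename the names in increasing order so that the current grid contains $[M]^k$, and set $A=\{h,2h,\dots,nh\}^k$.

Let $B_j$ be the maximum of 1 and of the numbers $\max_A\rho_l-\min_A\rho_l$, over all $l$ outranked by $j$ with $i_l\ne i_j$. We claim that
$$\rho_j(y)-\rho_j(x)\ge3dB_j\qquad\text{for }x,y\in A\text{ with }y_{i_j}>x_{i_j}.\tag{4}$$

Consider the sequence $x,u^1,v^1,\dots,u^{3d},v^{3d},y$ defined as follows. In field $i_j$ the intermediate points take the values $x_{i_j}+1,\dots,x_{i_j}+6d$ in order. In every other field, each $u^t$ takes the value 1 and each $v^t$ the value $M$. Consecutive points differ in every field, so $\rho_j$ increases at each step by (3).

We have $u^t\prec v^t$, so that step gains at least 1 by (1). If $i_l\neq i_j$, then (3) gives $\rho_l(u^t)<\rho_l(z)<\rho_l(v^t)$ for every $z\in A$. By (2), each step from $u^t$ to $v^t$ therefore gains at least $B_j$. This proves (4).

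*Step 4: the tree.* Number the leaves $1,\dots,d$ and build $T$ recursively. Given an interval $I$ of at least two leaves, let $j$ be the highest-ranked index with $j,j+1\in I$. Create a node with field $i=i_j$, whose subtrees are built on $I^-=\{s\in I:s\le j\}$ and $I^+=I\setminus I^-$.

Let $s\in I^-$ and $t\in I^+$, and let $x,y\in A$ satisfy $y_i>x_i$. Consider the change in
$$\log_2(g_t/g_s)=\rho_s+\dots+\rho_{t-1}$$
from $x$ to $y$. By (4), the term $\rho_j$ gains at least $3dB_j$, and every other term with field $i$ also gains. Each remaining term loses at most $B_j$. The total gain is at least $2d$, so $g_t/g_s$ grows by a factor of at least $4^d$.

Now take a score $\sum_jc_jg_j$. After a perturbation that preserves its nonzero signs, all $c_j\ne0$. Label leaf $j$ with $\operatorname{sign}c_j$. At the node for $I$, put
$$Q(x)=\frac{\max_{t\in I^+}|c_t|g_t(x)}{\max_{s\in I^-}|c_s|g_s(x)}.$$
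Choosing $t$ to be optimal at $x$ and $s$ to be optimal at $y$ shows that $Q(y)\ge4^dQ(x)$ whenever $y_i>x_i$.

Let the threshold $\tau$ be the least value of $x_i$ among those $x\in A$ with $Q(x)>1/d$. If there is no such $x$, let $\tau$ exceed every name. On $A$ we then have $Q\le1/d$ where $x_i<\tau$, and $Q\ge d$ where $x_i>\tau$.

Fix $x\in A$, and let $m$ be the largest of the terms $|c_j|g_j(x)$. A leaf that $x$ does not reach is cut off at some node, so its term is at most $m/d$. Hence the largest term belongs to a reached leaf, and the unreached terms sum to less than $m$. If all reached leaves have the same label, the score has that sign. Otherwise both labels are reached. Undoing the renaming completes the proof. ∎

### 3.2. From Trees to Features

**Proof of Theorem 1(b).** We may restrict thresholds to $\{\frac12,\frac32,\dots,N+\frac12\}$, so there are finitely many trees on $T$. For a single leaf, use the constant feature 1. If the root has field $i$ and subtrees $T^-$ and $T^+$, put
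$$\mathcal R_T(x)=\big(\mathcal R_{T^-}(x),\,K^{x_i}\mathcal R_{T^+}(x)\big).$$
Given a tree with root threshold $\tau$, take weights $w^-,w^+$ for its subtrees by induction, and set $w=(w^-,K^{-\tau}w^+)$. The score is the left score plus $K^{x_i-\tau}$ times the right score. Both are nonzero and $|x_i-\tau|\ge\frac12$. One sufficiently large $K$ therefore works for all trees and all messages. ∎

## 4. Reply Prediction with Comparison Features

A *Boolean tree* is a tree on inputs $z\in\{0,1\}^k$ with thresholds in $\{-\frac12,\frac12,\frac32\}$. Each node either tests its bit or sends all inputs to one child.

**Definition 3** *Let $L_\epsilon(F)$ be the least number of leaves in a skeleton $T$ such that, for every distribution on $\{0,1\}^k$, some Boolean tree on $T$ disagrees with $F$ with probability at most $\epsilon$.*

In particular, $L_0(F)$ is the number of leaves in a smallest decision tree for $F$.

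**Theorem 2** *For comparison features, every $F:\{0,1\}^k\to\{-1,+1\}$, every $0\le\epsilon<1/2$ and all $N\ge N_0(k,\epsilon)$,*
$$d_\epsilon=L_\epsilon(F).$$

**Proof.** For the upper bound, use $\mathcal R_T$ for an optimal skeleton $T$. A user and a message distribution induce a distribution on $z$. Take a Boolean tree with error at most $\epsilon$ under it. Replace its thresholds $-\frac12,\frac12,\frac32$ by $\frac12,\ a_i+\frac12,\ N+\frac12$ respectively, and apply Theorem 1(b).

For the lower bound, let $d<L_\epsilon(F)\le2^k$. There are finitely many skeletons with $d$ leaves and finitely many Boolean trees on each. So for some $\eta>0$, each such skeleton $T$ has a distribution $\mu_T$ under which all its Boolean trees have error at least $\epsilon+\eta$.

Given $\mathcal R$ with $d$ features, apply Theorem 1(a) with $n=2m$, where $m>d/\eta$. Let $a_i$ be the $m$-th smallest name of $A_i$. Independently draw $z\sim\mu_T$, a uniform name $y_i^0$ from the lower half of each $A_i$, and a uniform name $y_i^1$ from each upper half. The message is $x=(y_1^{z_1},\dots,y_k^{z_k})$, and $f_a(x)=F(z)$.

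Fix any $w$ and its tree. With probability at least $1-d/m$, no drawn name is a threshold for its field. In that case the tree acts on $z$ as a Boolean tree on $T$, and $w$ errs wherever this Boolean tree does. The error of $w$ is thus at least $\epsilon+\eta-d/m>\epsilon$.

There are finitely many choices of $F$ and $d$, so one $N_0$ serves for all. ∎

For odd $k$, a majority vote of $k$ comparisons therefore needs exactly $\binom{k+1}{(k+1)/2}$ content-centric features. Indeed, a smallest decision tree reads new bits until one value has appeared $(k+1)/2$ times, and the order of reading does not affect the number of leaves.

The quantity $L_\epsilon$ is close to a familiar one. Let $r$ be the least integer such that some distribution over decision trees with at most $r$ leaves has error at most $\epsilon$ on every input. The minimax theorem gives $L_\epsilon\ge r$. Conversely, by Hoeffding's inequality and a union bound, some $\lceil k/\delta^2\rceil$ of these trees have average error at most $\epsilon+\delta$ on every input. Joining their skeletons gives $L_{\epsilon+\delta}\le\lceil k/\delta^2\rceil r$.

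## 5. Reply Prediction with Membership Features

We now consider users who reply when any field is on their list. Here the ties in Theorem 1 matter, because a threshold can sit exactly on a listed name.

**Theorem 3** *Let $F$ be the disjunction of $k$ membership features, let $b=\ell+1$, and let $N\ge N_0(k,\ell,\epsilon)$.*

*(a) $d_0=2b^k-1$.*

*(b) For $0<\epsilon<1/2$ and $\alpha=(1-2\epsilon)/(1-\epsilon)$,*
$$\tfrac12\,b^{\alpha k-1}<d_\epsilon\le2k\,b^{\lceil\alpha k\rceil}.$$
*If $\epsilon$ is rational, the factor $k$ can be replaced by the denominator of $\alpha$.*

For example, with $\ell=1$ the $\frac13$-approximate sign-rank is $\Theta(2^{k/2})$.

### 5.1. Upper Bounds

A disjunction over $r$ given fields is computed by a tree whose skeleton does not depend on the user. Use $2\ell$ tests, with thresholds at distance $\frac12$ from the listed names, to split the first field into $\ell$ listed names and $b$ possibly empty gaps. Reply on the listed names, and recurse in each gap. The number of leaves satisfies $n_0=1$ and $n_r=\ell+bn_{r-1}$, so $n_r=2b^r-1$. Theorem 1(b) gives the upper bound in (a).

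For (b), take integers $u\le v$ with $u/v\ge\alpha$. Deal $u$ consecutive copies of each field cyclically into $v$ groups. Each field lies in $u$ groups, and each group has at most $\lceil ku/v\rceil$ fields. Concatenating the representations of the groups uses at most $2vb^{\lceil ku/v\rceil}$ features.

If the messages needing a reply have probability at least $1-\epsilon$, always reply. Otherwise use the disjunction over a random group. It has no false positives and misses each positive message with probability at most $1-\alpha$. So some group has error at most $(1-\alpha)(1-\epsilon)=\epsilon$. Taking $(u,v)=(\lceil\alpha k\rceil,k)$, or $u/v=\alpha$ in the rational case, gives the stated bounds.

### 5.2. Lower Bounds

Given $\mathcal R$ with $d$ features, apply Theorem 1(a) with $n=bm+\ell$, where $m>d$. Divide each $A_i$ into $b$ consecutive blocks of $m$ names, separated by $\ell$ single names. The separating names form the user's list $S_i$.

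Draw one uniform name from each block. Together with the lists, the drawn names form a copy of $C=\{0,\dots,2\ell\}^k$ in which the odd values are the listed names. Call a point of $C$ a *vertex* if all its coordinates are even, and a *midpoint* if exactly one is odd. Vertices have label $-1$ and midpoints have label $+1$. Each midpoint lies between two *adjacent* vertices.

Fix $w$ and its tree. With probability at least $1-d/m$, no drawn name is a threshold for its field. In that case, move each threshold lying between consecutive drawn names to the listed name between them. Move each other threshold to $-1$ or $2\ell+1$, according to its side. This can only enlarge the set of leaves that a point of $C$ reaches. The resulting tree has odd thresholds and the following properties.

1. If $w$ is correct at a point, that point reaches a leaf with the correct label.
2. The points reaching any node form a box, and each vertex reaches exactly one leaf.
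3. If two adjacent vertices reach a node, their midpoint reaches it without meeting a tie on the way.

**Proof of the lower bound in (a).** Suppose $w$ is correct everywhere, and fix a draw as above. A leaf reached by a vertex has label $-1$. If two vertices shared a leaf, then two adjacent vertices would share it, and their midpoint would be misclassified. So there are $b^k$ distinct leaves reached by vertices. The paths to them branch at exactly $b^k-1$ nodes.

Let $\nu$ be such a node, with field $i$ and threshold $\tau$. The vertices reaching $\nu$ form a box meeting both sides of $\tau$. They therefore include an adjacent pair with $i$-th coordinates $\tau\pm1$. Its midpoint $x^\nu$ reaches some leaf labeled $+1$, which lies below $\nu$ by property 3. Assign this leaf to $\nu$. No vertex reaches it.

Suppose distinct nodes $\nu$ and $\nu'$ are assigned the same leaf. One of them lies below the other, say $\nu'$ in the left subtree of $\nu$. By property 3, $x^{\nu'}_i\le\tau-1$. The leaf's box contains both $x^\nu$ and $x^{\nu'}$. It thus contains the point obtained from $x^\nu$ by lowering its $i$-th coordinate to $\tau-1$. That point is a vertex, which is a contradiction. The right subtree is symmetric.

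There are therefore $b^k-1$ further leaves, and $d\ge2b^k-1$. ∎

**Proof of the lower bound in (b).** Suppose $1\le d\le B/2$, where $B=b^{\alpha k-1}$. Then $\beta=\alpha-1/k$ is positive. Put $\pi=(1-\beta)/(2-\beta)$, so that
$$1-2\pi=\beta(1-\pi),\qquad \pi-\epsilon=\frac{(1-\epsilon)(1-\pi)}{k}.$$
To generate a message, draw the copy of $C$. Then output a uniform vertex with probability $\pi$, and a uniform midpoint otherwise. This distribution does not depend on $w$.

Condition on a draw that avoids the thresholds. Consider a leaf labeled $-1$ whose box has $n_i\ge1$ even values in each field $i$. It holds a fraction $\mu=\prod_i(n_i/b)$ of the vertices. All midpoints between these vertices are misclassified. As in the usual edge-isoperimetric calculation, their fraction among all midpoints is
$$\frac\mu k\sum_i\Big(1-\frac{b/n_i-1}{\ell}\Big)\ \ge\ \mu\Big(1+\frac{\log_b\mu}{k}\Big),$$
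because $(t-1)/\ell\le\log_bt$ on $[1,b]$.

All vertices outside such leaves are misclassified too. Summing over these leaves, the conditional error is at least
$$\pi\Big(1-\sum\mu\Big)+(1-\pi)\sum\mu\Big(1+\frac{\log_b\mu}{k}\Big)
=\pi+\frac{1-\pi}{k}\sum\mu\log_b(B\mu).$$
Since $t\ln t\ge-1/e$, each term of the last sum is at least $-1/(eB\ln b)$. There are at most $B/2$ terms. The conditional error therefore exceeds $\epsilon$ by at least
$$\eta=\frac{1-\pi}{k}\Big(1-\epsilon-\frac1{2e\ln2}\Big)>0.$$
With $m>d/\eta$, every $w$ has overall error greater than $\epsilon$. ∎

## 6. Feature Design

### 6.1. Linear Rules over Equality Features

The predictor of Dredze et al. is linear in its user-centric features. When $\ell=1$, so that $z_i=\mathbf 1[x_i=a_i]$, we can say which linear rules are cheap to replace.

Let $s(F)$ be the maximum, over $z$, of the number of features that are off in $z$ and would each change $F(z)$ if switched on alone.

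**Theorem 4** *Let $F$ be a nonconstant linear threshold function of $k$ membership features with $\ell=1$. Let $s=s(F)$, $0<\epsilon<1/2$ and $\alpha=(1-2\epsilon)/(1-\epsilon)$. For $N\ge N_0(s,\epsilon)$,*
$$2^{s+1}-1\le d_0\le16^s\qquad\text{and}\qquad d_\epsilon>2^{\alpha s-2}.$$

Neither $k$ nor the size of the weights appears in these bounds. The upper bound adds weights to the determinant method of Göös et al. (2025).

**Proof.** Take an input $z$ with $s$ features as in the definition of $s(F)$. All of them move the linear form in the same direction, so switching on any nonempty subset changes $F$. Fix $x_i$ and $a_i$ in the other fields so as to agree with $z$. What remains is a disjunction of $s$ features or its negation, and Theorem 3 gives both lower bounds.

For the upper bound, let $Z=\{i:x_i\ne a_i\}$ and write the rule as $\sum_{i\in Z}u_i>\theta$. Perturb the parameters, without changing the rule, so that equality never occurs and the $|u_i|$ are distinct and nonzero. Let $P_+$ and $P_-$ be the fields with positive and negative weights.

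In each of $Z\cap P_+$ and $Z\cap P_-$, keep the $s$ elements with largest $|u_i|$, or all elements if there are fewer. Delete the others one at a time. No deletion changes the decision. If one did, deleting any of the $s$ kept elements of the same sign instead would also change it, giving $s(F)\ge s+1$. So the rule is $W_+-W_->\theta$, where $W_\pm$ is the sum of $|u_i|$ over the kept elements of $P_\pm$.

Choose $v_1,\dots,v_k\in\mathbb R^s$ with every $s$ of them linearly independent. Let $G_S$ be the Gram determinant of $(v_i)_{i\in S}$, with $G_\emptyset=1$. Expansion in principal minors gives
$$\Delta_\pm:=\det\Big(I_s+\sum_{i\in P_\pm}K^{|u_i|}(x_i-a_i)v_iv_i^\top\Big)
=\sum_{\substack{S\subseteq Z\cap P_\pm\\|S|\le s}}G_S\prod_{i\in S}K^{|u_i|}(x_i-a_i).$$
The kept set alone attains the largest exponent of $K$, and its coefficient is nonzero. So $|\Delta_\pm|=\Theta(K^{W_\pm})$ as $K\to\infty$. For large $K$, the score $\Delta_+^2-K^{2\theta}\Delta_-^2$ thus has sign $f_a(x)$ for all of the finitely many pairs $(a,x)$.

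Each $\Delta_\pm$ has the form $\det(X(x)+Y(a))$ with $s\times s$ matrices. It is therefore a sum of $r=\binom{2s}{s}$ signed products of a minor of $X(x)$ and a minor of $Y(a)$. Its square is a sum of $r(r+1)/2$ products of a function of $x$ and a function of $a$. The score uses at most $r(r+1)\le16^s$ features. ∎

### 6.2. Discussion

| Rule | Feature type | Content-centric features needed |
|---|---|---|
| All $k$ hold | comparison | $k+1$ |
| A majority hold ($k$ odd) | comparison | $\binom{k+1}{(k+1)/2}$ |
| All $k$ hold | membership, $\ell=1$ | $3$ |
| At least one holds | membership | $2(\ell+1)^k-1$ |

*Table 1.* Exact values of $d_0$ for large $N$. Each rule is linear in $k$ user-centric features and a bias. The third rule is a single equality test on $N^k$ names.

The transfer bound of Dredze et al. has three terms that depend on the representation. They are the best achievable target error, the disagreement between the users' rules, and the mismatch between their feature distributions. Suppose Jarvis and Merrick share a linear rule and have the same distribution of $z$. With user-centric features, all three terms vanish. With fewer than $d_\epsilon$ content-centric features, the first term alone exceeds $\epsilon$ for some target user and inbox. No amount of labeled target data can reduce that term.

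Two restrictions limit the practical reading of these results. First, the hard inbox is chosen after the representation. Second, our $N_0$ comes from Ramsey's theorem and is enormous. Some condition on $N$ is necessary, since one indicator per field and name handles every linear rule with $kN$ features. The theorems give the size of a feature budget that must suffice however large the directory is. They do not predict the feature counts of a particular corpus.

## 7. Conclusions and Future Work

On a suitable subgrid of a large enough message space, linear classifiers over $d$ features act as decision trees with $d$ leaves, apart from ties. For large $N$, this determines the exact and approximate sign-rank of every Boolean function of comparisons. It also gives the exact cost of a disjunction of membership features, and the exponent of that cost at every error level.

Three questions remain. We do not know how large $N$ must be for the exact formulas to hold. We have no exact formula for general rules over membership features, where cancellation at ties can save many features, as Theorem 4 shows. Finally, our optimal representations depend on $N$, and a single representation serving infinitely many names might need more features.

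## References

Bindua, R., Hatami, H., Karimi, H., & Robere, R. (2026). Lower bounds for approximate sign rank. arXiv:2605.01038.

Bun, M., & Juvekar, M. (2026). UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634.

Chattopadhyay, A., & Mande, N. (2018). A short list of equalities induces large sign rank. *FOCS*.

Chornomaz, B., Moran, S., & Waknine, T. (2025). On reductions and representations of learning problems in Euclidean spaces. *STOC*. arXiv:2411.10784.

Dredze, M., Blitzer, J., Crammer, K., & Pereira, F. Feature design for transfer learning. *North East Student Colloquium on Artificial Intelligence*.

Fishburn, P. C., & Graham, R. L. (1993). Lexicographic Ramsey numbers. *Journal of Combinatorial Theory, Series A, 62*.

Göös, M., Harms, N., Imbach, V., & Sokolov, D. (2025). Sign-rank of $k$-Hamming distance is constant. arXiv:2506.12022.

Graham, R. L., Rothschild, B. L., & Spencer, J. H. (1990). *Ramsey theory* (2nd ed.). Wiley.

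Hatami, H., Hatami, P., Pires, W., Tao, R., & Zhao, R. (2022). Lower bound methods for sign-rank and their limitations. *RANDOM*.

Kirman, A. P., & Sondermann, D. (1972). Arrow's theorem, many agents, and invisible dictators. *Journal of Economic Theory, 5*.

Paturi, R., & Simon, J. (1986). Probabilistic communication complexity. *Journal of Computer and System Sciences, 33*.

Pór, A. (2018). Universality of vector sequences and universality of Tverberg partitions. arXiv:1805.07197.
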